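\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\USB}{\mathcal{U}_{\mathrm{SB}}}
\newcommand{\norm}[1]{\|#1\|}

\title{Adaptive Radiotherapy Planning with Spatially Bound Uncertainty:\\ Minimax Imaging Rates for a Changing Tumor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spatially robust radiotherapy planning protects against errors in a single image of tumor radiosensitivity. We determine how much imaging is needed to keep this protection when radiosensitivity changes during treatment. We give an adaptive policy that calls the static model as a subroutine and, with high probability, comes within $\varepsilon$ of its worst-case dose and homogeneity guarantee. The policy scans on random days and at random resolutions. It assumes that the images obey the spatial bound, that there are sufficiently many fractions, and that the tumor does not react to the random draws. We also prove lower bounds for all policies, in the worst case over planning instances. For a solid tumor with about $\varepsilon^{-3}$ voxels, Lipschitz variation in space and time, and noiseless readings, the optimal number of imaging sessions is $\Theta(\varepsilon^{-2/3}\log^{1/3}(1/\varepsilon))$. The optimal total amount of data is that of $\Theta(\log(1/\varepsilon))$ full scans. Deterministic policies need $\Theta(1/\varepsilon)$ full scans, and without the spatial bound even randomized policies need polynomially many. If the reading noise is at least $\varepsilon$, the changing tumor requires only a constant factor more data than one that never changes.
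\end{abstract}

\section{Introduction}

A course of radiotherapy is delivered in fractions over several weeks. The effect of the dose on a tumor voxel depends on its radiosensitivity, which can be estimated by functional imaging. Goldberg, Langer and Shtern (2024) introduced a spatially bound uncertainty set for this quantity, in which nearby voxels have similar values. They showed how to maximize the worst-case minimum adjusted dose over this set, subject to robust homogeneity constraints. Their model uses one image, and they leave open its extension to fractionation, repeated imaging and uncertainty that changes over time. Goldberg, Poss and Shtern (2025) develop such sets for general robust linear programs.

The extension raises two questions. The first is whether the static guarantee survives when every fraction is planned from outdated information. The second is how much imaging this takes. The obvious approach is to rescan and replan often enough that the tumor hardly changes in between. Under Lipschitz drift, accuracy $\varepsilon$ then costs on the order of $1/\varepsilon$ full scans.

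Time-dependent radiosensitivity has been modeled by Nohadani and Roy (2017), Roy et al.\ (2022), and Jeyakumar et al.\ (2023), using robust and adjustable formulations without spatial bounds. The closest performance guarantee that we know is due to Chan and Mi\v{s}i\'c (2013), for breathing motion. Their method observes the patient after every fraction and is asymptotically optimal provided that the observations converge. Mar and Chan (2015) examine that method numerically under drift. Here the images need not converge, only a small part of them is observed, and we obtain rates with matching lower bounds. Table~\ref{tab} shows the basic case.

\begin{table}[h]
\centering
\caption{Minimax orders for accuracy $\varepsilon$ on a cube of $\lceil1/\varepsilon\rceil^3$ voxels, with noiseless readings and at least $C/\varepsilon$ fractions. The spatial bound and the drift are Lipschitz, and $h=\log(1/\varepsilon)$.}\label{tab}
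\medskip
\begin{tabular}{lll|cc}
Tumor & Uncertainty & Policy & Sessions & Data, in full scans\\ \hline\hline
unchanging & spatial & any & $1$ & $1$\\
drifting & spatial & deterministic & $\varepsilon^{-1}$ & $\varepsilon^{-1}$\\
drifting & box & randomized & $\varepsilon^{-2/3}h^{1/3}$ & $\varepsilon^{-2/3}h^{1/3}$\\
drifting & spatial & randomized & $\varepsilon^{-2/3}h^{1/3}$ & $h$\\ \hline
\end{tabular}
\end{table}

Our methods have two sources. The first is randomized integration. The gain from stratified random sampling, and the use of random bumps for lower bounds, go back to Bakhvalov (1959). Heinrich and Sindambiwe (1999) showed that multilevel sampling can approximate a parameter-dependent integral at nearly the cost of approximating one function of the parameter. We draw the levels at random, as do Rhee and Glynn (2015). The exponents in Table~\ref{tab} are those of these integration problems.

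Estimating the average radiosensitivity after treatment does not produce a treatment, however. Doses must be committed in advance, they multiply the unknown values, and the beams cannot correct each voxel separately. Our main point is that, in the minimax sense, this control problem has the same rates as the estimation problem. For this we draw on a second source, the approachability theory of Blackwell (1956). We use its response-based form (Bernstein and Shimkin, 2015), exponential weights with sampled feedback (Cesa-Bianchi et al., 2005), and an inner step akin to forecast hedging (Foster and Hart, 2021). Suppose that there are $k$ sessions and that the tumor changes by $\Delta$ between them. Replanning has error of order $\Delta$, and a direct use of approachability has error of order $k^{-1/2}$, up to a logarithm. Our policy attains the product of the two.

Section~\ref{sec:model} presents the model. Section~\ref{sec:policy} develops the policy for arbitrary spatial bounds and arbitrary compact sets of plans. Section~\ref{sec:lower} proves lower bounds, which also cover policies that choose their readings adaptively. Section~\ref{sec:rates} derives the optimal rates. It shows that change over time costs only a logarithmic factor in data when the spatial dimension exceeds two, whereas with noiseless readings it costs a polynomial factor below dimension two.

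\section{Modeling Adaptive Robust Radiotherapy Planning}\label{sec:model}

Throughout, $\norm{\cdot}$ is the maximum norm and logarithms are natural. The letters $C$ and $c$ denote positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{The Static Model}

Let $T$ be the finite set of tumor voxels, and let $\gamma$ be a metric on $T$ with values in $[0,1]$. Define
\[
\cS=\{\phi\in[0,1]^T:\ |\phi_u-\phi_v|\le\gamma_{uv}\ \ \forall u,v\in T\},\qquad
\USB(\psi)=\{\phi\in\cS:\ \norm{\phi-\psi}\le\delta\}.
\]
Here $\psi\in\cS$ is an image, and $\USB(\psi)$ contains the radiosensitivity vectors consistent with it. Box uncertainty is the case $\gamma_{uv}=1$ for all $u\ne v$.

Let $X$ be a compact set of beamlet intensity vectors, with $0\in X$. It encodes the limits on healthy organs and any delivery restrictions, and it need not be convex. The physical dose $d_v(x)$ is linear in $x$ and is scaled so that $0\le d_v(x)\le1$ for $x\in X$ and $v\in T$. An adjusted dose $s$ has effect $f(s)=s+\kappa s^2$. The static robust model is
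\begin{equation}\label{eq:static}
\begin{aligned}
Z(\psi)=\max_{x\in X,\ z\in\R}\quad & z\\
\text{subject to}\quad & f(\phi_vd_v(x))\ge z, && v\in T,\ \phi\in\USB(\psi),\\
& f(\phi_vd_v(x))\le\mu f(\phi_ud_u(x)), && u,v\in T,\ \phi\in\USB(\psi).
\end{aligned}
\end{equation}

\begin{assumption}\label{ass:static}
The parameters satisfy $1\le\mu\le2$, $0\le\kappa\le1$, $\delta\ge0$ and $\kappa\delta=0$.
\end{assumption}

For $\kappa=0$ and polyhedral $X$, this is the model of Goldberg et al.\ (2024), which they reformulate as a linear program. For $\kappa>0$, it is a linear-quadratic model without systematic image error.

\subsection{Change over Time and Imaging}

The course has $N$ fractions. Let $\psi_t$ be the image that a complete noiseless scan would show on day $t$, where day $0$ precedes treatment. Let $\Psi\subseteq\cS$ be a nonempty polytope of possible images. Let $\Lambda:[0,\infty)\to[0,1]$ be nondecreasing and subadditive, with $\Lambda(0)=0$.

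\begin{assumption}\label{ass:time}
The trajectory $\psi_0,\dots,\psi_N\in\Psi$ is fixed in advance, is unknown to the planner, and satisfies $\norm{\psi_s-\psi_t}\le\Lambda(|s-t|/N)$ for all $s,t$.
\end{assumption}

Both assumptions are in force from now on. The choice $\Lambda=0$ describes an unchanging tumor. The choice $\Lambda(s)=1$ for $s>0$ allows arbitrary change from day to day.

A \emph{reading} of voxel $v$ on day $t$ returns $\psi_{t,v}$ plus an independent $\mathcal N(0,\sigma^2)$ error, where $\sigma\ge0$. Readings may be repeated. A \emph{session} is a day with at least one reading, and we count $|T|$ readings as one \emph{full scan}. A \emph{policy} selects readings and plans, possibly at random. The plan $x_t\in X$ may depend only on readings from days before $t$. If the true radiosensitivity on day $t$ is $\phi_t$, the accumulated effect is
\[
b_v=\frac1N\sum_{t=1}^N f(\phi_{t,v}d_v(x_t)),\qquad v\in T.
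\]
Any voxel dose limit that holds on $X$ also holds, exactly, for the accumulated dose.

\subsection{The Benchmark}

Let $Z^*=\inf_{\psi\in\Psi}Z(\psi)$. A course is \emph{$\varepsilon$-accurate} if, for all choices of $\phi_t\in\USB(\psi_t)$,
\begin{equation}\label{eq:acc}
\min_{v}b_v\ge Z^*-\varepsilon\qquad\text{and}\qquad\max_v b_v\le\mu\min_vb_v+\varepsilon.
\end{equation}

\begin{observation}
Suppose that $\kappa=0$ and $X$ is convex. Then $Z^*$ is the largest minimum dose that can be guaranteed, with homogeneity $\mu$, by a planner who is told the whole trajectory in advance.
\end{observation}

Indeed, such a planner can solve \eqref{eq:static} for each $\psi_t$ and sum the constraints over $t$. Conversely, on a constant trajectory $\psi$, the average of the plans is feasible for \eqref{eq:static}, so the guarantee is at most $Z(\psi)$.

The benchmark is hard to compute, so our policy will not use it as an input. The following is proved in Appendix~\ref{app}.

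\begin{proposition}\label{prop:hard}
Deciding whether $Z^*>0$ is coNP-hard, even if $\kappa=\delta=0$, $\mu=1$, $\Psi$ is a box and $X$ is a simplex.
\end{proposition}

\section{Solving the Adaptive Problem}\label{sec:policy}

Every plan that we deliver is optimal to \eqref{eq:static} for a \emph{fictitious image} close to the latest scan. The fictitious image is chosen so that constraint violations do not build up over time.

Fix $\varepsilon,\zeta\in(0,1/2]$ and $\Delta\in[\varepsilon,1]$, and set
\[
H=\log\frac{2|T|}{\varepsilon\zeta},\qquad k=\Big\lceil\frac{H\Delta^2}{\varepsilon^2}\Big\rceil,\qquad\eta=\frac{H}{k\varepsilon}.
\]
Then $\eta\Delta^2\le\varepsilon$ and $\eta\Delta\le1$. In this section we assume that
\begin{equation}\label{eq:adm}
k\le N\qquad\text{and}\qquad\Lambda(1/k)\le\Delta.
\end{equation}
The second condition always holds for $\Delta=1$. Divide the fractions into consecutive blocks $I_1,\dots,I_k$ of size $\lfloor N/k\rfloor$ or $\lceil N/k\rceil$. Let $\omega_i=k|I_i|/N\le2$, and let $\bar\psi_i$ be the mean of $\psi_t$ over $t\in I_i$.

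\subsection{Linear Bounds on the Constraint Violations}

Index the constraints of \eqref{eq:static} by $J=T\cup T^2$, and define the scaled violations
\begin{align*}
g_v(x,z,\psi)&=\tfrac19\max_{\phi\in\USB(\psi)}\{z-f(\phi_vd_v(x))\},\\
g_{uv}(x,z,\psi)&=\tfrac19\max_{\phi\in\USB(\psi)}\{f(\phi_vd_v(x))-\mu f(\phi_ud_u(x))\}.
\end{align*}

\begin{lemma}\label{lem:cert}
Let $(x,z)$ be feasible for \eqref{eq:static} at $\tilde\psi\in\cS$. For every $j\in J$ there is a vector $\alpha_j$ with $\norm{\alpha_j}_1\le1$ such that
\[
g_j(x,z,\psi)\le\alpha_j\cdot(\psi-\tilde\psi)+\kappa\norm{\psi-\tilde\psi}^2\qquad\text{for all }\psi\in\cS.
\]
\end{lemma}

\begin{proof}
Write $g(\psi)=g_j(x,z,\psi)$, so that $g(\tilde\psi)\le0$. If $\delta=0$, then $g$ is a polynomial of degree at most two. Its gradient has one-norm at most $(1+\mu)(1+2\kappa)/9\le1$, and its quadratic term is at most $\kappa\norm{\psi-\tilde\psi}^2$. Take $\alpha_j=\nabla g(\tilde\psi)$.

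Otherwise $\kappa=0$, and $g$ is the maximum of a 1-Lipschitz affine function of $\phi$ over $\USB(\psi)$. The set of pairs $(\psi,\phi)$ with $\psi\in\cS$ and $\phi\in\USB(\psi)$ is convex, so $g$ is concave. Given $\phi\in\USB(\psi)$ and $\psi'\in\cS$, define coordinatewise
\[
\phi'=\min\{\max\{\phi,\psi'-\delta\},\psi'+\delta\}.
\]
Minima and maxima preserve the spatial bounds, so $\phi'\in\USB(\psi')$. Also $\norm{\phi'-\phi}\le\norm{\psi'-\psi}$. Hence $g$ is 1-Lipschitz. The function $\bar g(\psi)=\max_{\psi'\in\cS}\{g(\psi')-\norm{\psi-\psi'}\}$ is therefore a concave 1-Lipschitz extension of $g$ to $\R^T$. Any supergradient of $\bar g$ at $\tilde\psi$ can serve as $\alpha_j$.
\end{proof}

In the second case $\bar g$ is the value of a linear program, and $\alpha_j$ is obtained from its dual. A \emph{static call} at $\tilde\psi$ returns an optimal solution of \eqref{eq:static} together with these vectors.

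\subsection{Choosing the Fictitious Image}

Let $Q\subseteq\Psi$ be nonempty, compact and convex, with diameter at most $12\Delta$. Let $w$ be a probability vector on $J$, and set $R=\lceil|T|\Delta^2/\varepsilon^2\rceil$. Start from any $\tilde\psi^1\in Q$. For $s=1,\dots,R$, make a static call at $\tilde\psi^s$ to obtain $(x^s,z^s)$ and $(\alpha^s_j)_{j\in J}$, and set
\begin{equation}\label{eq:inner}
\beta^s=\sum_jw_j\alpha_j^s,\qquad\tilde\psi^{s+1}=\operatorname{proj}_Q(\tilde\psi^s+12\varepsilon\beta^s),
\end{equation}
where the projection is Euclidean. This is online gradient ascent (Zinkevich, 2003).

\begin{lemma}\label{lem:inner}
For every $\psi\in Q$, $\ \frac1R\sum_{s=1}^R\sum_jw_j\,\alpha^s_j\cdot(\psi-\tilde\psi^s)\le12\varepsilon$.
\end{lemma}

\begin{proof}
Since $\norm{\beta^s}_2\le1$ and the projection is nonexpansive,
\[
\norm{\psi-\tilde\psi^{s+1}}_2^2\le\norm{\psi-\tilde\psi^s}_2^2-24\varepsilon\,\beta^s\cdot(\psi-\tilde\psi^s)+144\varepsilon^2.
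\]
Sum over $s$ and use $\norm{\psi-\tilde\psi^1}_2^2\le144|T|\Delta^2\le144R\varepsilon^2$.
\end{proof}

\subsection{Scanning at Random Resolutions}

Let $M(r)$ be the least size of an \emph{$r$-net}, that is, a subset of $T$ with a point within $\gamma$-distance $r$ of every voxel. Put $r_l=2^{-l}\Delta$ for $l=0,\dots,L$, where $L$ is the first index with $r_L\le\varepsilon$. Thus $r_l>\varepsilon/2$ for all these $l$. For each level fix a smallest $r_l$-net, and let $\pi_l(v)$ be a net voxel nearest to $v$. Define
\[
a_l=\sqrt{M(r_l)(r_l^2+\sigma^2)},\qquad A=\sum_{l=1}^La_l,\qquad q_l=\min\Big\{1,\frac{r_l^2A}{\Delta^2a_l}\Big\}\quad(l\ge1).
\]
Since $r_l^2/q_l=\max\{r_l^2,\Delta^2a_l/A\}\le\Delta^2$, we have
\begin{equation}\label{eq:q}
\sum_{l=1}^L\frac{r_l^2}{q_l}\le2\Delta^2\qquad\text{and}\qquad\frac{\eta r_l}{q_l}\le\frac{\eta\Delta^2}{r_l}\le2.
\end{equation}

A \emph{level-$l$ scan} reads each voxel of the $l$th net $\lfloor\sigma^2/r_l^2\rfloor+1$ times. It returns the vector whose $v$th entry is the average reading at $\pi_l(v)$. It uses at most $a_l^2/r_l^2$ readings, and each entry has variance at most $r_l^2$. A \emph{base scan} is a level-$0$ scan with $\lfloor8H\sigma^2/\Delta^2\rfloor+1$ repetitions instead.

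The session of block $i$ takes place on a uniformly random day of $I_i$ and includes a base scan $Y^{\rm base}_i$. Independently for each $l=1,\dots,L$, with probability $q_l$, it also includes fresh scans $Y_l$ and $Y'_l$ at levels $l$ and $l-1$. With $\chi_l$ denoting the indicator of this event, define
\begin{equation}\label{eq:est}
\hat\psi_i=Y_i^{\rm base}+\sum_{l=1}^L\frac{\chi_l}{q_l}(Y_l-Y'_l).
\end{equation}

\begin{lemma}\label{lem:mgf}
If $\norm{\alpha}_1\le1$ and $|\lambda|\le2\eta$, then $\E\exp\big(\lambda\,\alpha\cdot(\hat\psi_i-\bar\psi_i)\big)\le e^{C\eta\varepsilon}$.
\end{lemma}

\begin{proof}
The left side is convex in $\alpha$, and $\lambda$ may have either sign. It therefore suffices to treat a single coordinate $v$.

Condition on the day $t$ of the session. The terms of \eqref{eq:est} are then independent. The variable $D_l=Y_{l,v}-Y'_{l,v}$ is Gaussian, with variance at most $5r_l^2$ and mean $m_l=\psi_{t,\pi_l(v)}-\psi_{t,\pi_{l-1}(v)}$. The spatial bound gives $|m_l|\le3r_l$. By \eqref{eq:q}, $|\lambda|r_l/q_l\le4$, and so
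\[
\E e^{\lambda\chi_lD_l/q_l}=1+q_l\big(\E e^{\lambda D_l/q_l}-1\big)\le\exp\big(\lambda m_l+C\lambda^2r_l^2/q_l\big).
\]
The base scan has mean $\psi_{t,\pi_0(v)}$ and variance at most $\Delta^2$. The means telescope to $\psi_{t,\pi_L(v)}$, which is within $\varepsilon$ of $\psi_{t,v}$. Using \eqref{eq:q} again,
\[
\E\big[e^{\lambda\hat\psi_{i,v}}\mid t\big]\le\exp\big(\lambda\psi_{t,v}+|\lambda|\varepsilon+C\lambda^2\Delta^2\big).
\]
Over $t\in I_i$, the value $\psi_{t,v}$ has mean $\bar\psi_{i,v}$ and ranges over an interval of length at most $\Lambda(1/k)\le\Delta$. Hoeffding's lemma gives $\E e^{\lambda(\psi_{t,v}-\bar\psi_{i,v})}\le e^{\lambda^2\Delta^2/8}$. The claim follows because $\eta\Delta^2\le\varepsilon$.
\end{proof}

\subsection{The Policy and Its Guarantee}

\noindent\textbf{Algorithm 1.} Take a base scan $Y_0^{\rm base}$ on day $0$, and set $W_{1,j}=1$ for $j\in J$. For $i=1,\dots,k$:
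\begin{enumerate}
\item Let $Q_i=\{\psi\in\Psi:\norm{\psi-Y^{\rm base}_{i-1}}\le6\Delta\}$. If this set is empty, replace it by any single point of $\Psi$.
\item Run \eqref{eq:inner} with $Q=Q_i$ and $w_j$ proportional to $W_{i,j}$. Draw $s$ uniformly from $\{1,\dots,R\}$.
\item Deliver $x^s$ in every fraction of $I_i$, and define $\ell_{i,j}(\psi)=\alpha_j^s\cdot(\psi-\tilde\psi^s)$.
\item Hold the session of block $i$, and set $W_{i+1,j}=W_{i,j}\exp\big(\eta\omega_i\ell_{i,j}(\hat\psi_i)\big)$.
\end{enumerate}
The imaging schedule does not depend on the readings, so it can be drawn before treatment.

\begin{theorem}\label{thm:upper}
Suppose that \eqref{eq:adm} holds. On every trajectory, with probability at least $1-\zeta$, Algorithm~1 delivers a $C(\varepsilon+\kappa\Delta^2)$-accurate course. It uses $k+1$ sessions and $kR$ static calls, and its expected number of readings is at most
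\begin{equation}\label{eq:cost}
\frac{CH}{\varepsilon^2}\Big[A^2+M(\Delta)(\Delta^2+H\sigma^2)\Big].
\end{equation}
Moreover, $Z^*$ in \eqref{eq:acc} can be replaced by the patient-specific value
\[
\frac1N\sum_{t=1}^N\inf\{Z(\psi):\psi\in\Psi,\ \norm{\psi-\psi_t}\le12\Delta\}\ \ge\ Z^*.
\]
\end{theorem}

\begin{proof}
\underline{Locating the images.} Let $G_i$ be the event that the noise in every entry of $Y^{\rm base}_0,\dots,Y^{\rm base}_{i-1}$ is at most $\Delta$ in absolute value. Each entry has variance at most $\Delta^2/(8H)$. Thus $G_k$ fails with probability at most $2k|T|e^{-4H}\le\zeta/3$.

On $G_i$, the scan $Y^{\rm base}_{i-1}$ is within $2\Delta$ of the image on its own day. That day is within $4N/k$ days of every $t\in I_i$, and $\Lambda(4/k)\le4\Delta$ by subadditivity. Hence $\psi_t\in Q_i$ for all $t\in I_i$. In particular, $\bar\psi_i\in Q_i$ and $|\ell_{i,j}(\bar\psi_i)|\le12\Delta$.

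\underline{The estimated violations.} Let $\E_i$ denote expectation given the history before block $i$. This history determines $G_i$, $Q_i$ and the weights $W_{i,j}$. The session of block $i$ is independent of it and of $s$. On $G_i$, Lemma~\ref{lem:mgf} and the bound $|\eta\omega_i\ell_{i,j}(\bar\psi_i)|\le24\eta\Delta\le24$ give
\[
\E_ie^{\eta\omega_i\ell_{i,j}(\hat\psi_i)}\le e^{C\eta\varepsilon}\,\E_ie^{\eta\omega_i\ell_{i,j}(\bar\psi_i)}
\le e^{C\eta\varepsilon}\big(1+\eta\omega_i\E_i\ell_{i,j}(\bar\psi_i)+C\eta^2\Delta^2\big).
\]
Multiply by $W_{i,j}$ and sum over $j$. By Lemma~\ref{lem:inner} and $\eta\Delta^2\le\varepsilon$,
\[
\E_i\sum_jW_{i+1,j}\le e^{C\eta\varepsilon}\sum_jW_{i,j}\qquad\text{on }G_i.
\]
The events $G_i$ decrease and $k\eta\varepsilon=H$, so $\E[\mathbf 1_{G_k}\sum_jW_{k+1,j}]\le|J|e^{CH}$. Also $\log(3|J|/\zeta)\le3H$. By Markov's inequality, on $G_k$ and outside an event of probability $\zeta/3$,
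\begin{equation}\label{eq:one}
\eta\sum_i\omega_i\ell_{i,j}(\hat\psi_i)\le CH\qquad\text{for all }j\in J.
\end{equation}

\underline{The estimation error.} Applying Lemma~\ref{lem:mgf} block by block with $\lambda=-\eta\omega_i$ gives
\[
\E\exp\Big(\eta\sum_i\omega_i\big(\ell_{i,j}(\bar\psi_i)-\ell_{i,j}(\hat\psi_i)\big)\Big)\le e^{CH}.
\]
Outside another event of probability $\zeta/3$, the exponent is therefore at most $CH$ for every $j$. Adding \eqref{eq:one} and dividing by $k\eta$ shows that, with probability at least $1-\zeta$, $G_k$ holds and
\[
\frac1k\sum_i\omega_i\ell_{i,j}(\bar\psi_i)\le C\varepsilon\qquad\text{for all }j\in J.
\]

\underline{The true violations.} Let $(x_t,z_t)$ be the static solution used on day $t$. On $G_k$, its fictitious image is within $12\Delta$ of $\psi_t$. Since $\ell_{i,j}$ is affine, Lemma~\ref{lem:cert} yields
\[
\frac1N\sum_tg_j(x_t,z_t,\psi_t)\le\frac1k\sum_i\omega_i\ell_{i,j}(\bar\psi_i)+144\kappa\Delta^2\le C(\varepsilon+\kappa\Delta^2).
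\]
Thus, for all $u,v\in T$ and all $\phi_t\in\USB(\psi_t)$, both $\frac1N\sum_tz_t-b_v$ and $b_v-\mu b_u$ are at most $C(\varepsilon+\kappa\Delta^2)$. Each $z_t$ is the value of $Z$ at the fictitious image. This proves both accuracy claims.

\underline{The number of readings.} The optional scans of one session use at most $\sum_l2q_la_l^2/r_l^2\le2A^2/\Delta^2$ readings in expectation. A base scan uses at most $M(\Delta)(1+8H\sigma^2/\Delta^2)$. Multiplying by $k+1\le3H\Delta^2/\varepsilon^2$ gives \eqref{eq:cost}.
\end{proof}

In the linear model, the tumor may also be allowed to respond to treatment. Suppose that $\kappa=0$ and $X$ is convex. In Steps 2 and 3, replace the random choice by the averages over $s$ of $(x^s,z^s)$ and of the affine functions $\alpha_j^s\cdot(\psi-\tilde\psi^s)$. Since $g_j$ is convex in $(x,z)$, the averaged function still bounds the violation. Now let each $\psi_t$ be an arbitrary function of $x_1,\dots,x_t$, subject to the bounds in Assumption~\ref{ass:time}. The images in block $i$ are then determined by the history before that block, and the proof applies unchanged.

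\section{Lower Bounds}\label{sec:lower}

We use a \emph{test instance} with ideal dose painting:
\[
\kappa=\delta=0,\quad\mu=1,\quad X=[0,1]^T,\quad d_v(x)=x_v,\quad\Psi=\cS\cap[3/4,1]^T.
\]
Here $Z(\psi)=\min_v\psi_v$ and $Z^*=3/4$. Taking $1<\mu\le1+\varepsilon$ instead would affect only constants, since an $\varepsilon$-accurate course for such a $\mu$ is $2\varepsilon$-accurate for $\mu=1$.

\begin{lemma}\label{lem:anti}
Let $y_1,\dots,y_B\in[0,r/B]$ satisfy $\sum_iy_i\ge r/160>0$, and let $\xi_i$ be independent uniform signs. For every integer $G\ge1$,
\[
\Pr\Big(\sum_i\xi_iy_i\ge cr\min\{1,\sqrt{G/B}\}\Big)\ge\tfrac12\,11^{-G}.
\]
\end{lemma}

\begin{proof}
The number $n$ of indices with $y_i\ge r/(320B)$ is at least $B/320$. Divide them into $G'=\min\{G,n\}$ groups, each of size at least $n/(2G')$. The signed sum of a group is symmetric, and its fourth moment is at most three times its squared variance. By the Paley--Zygmund inequality, it is at least half its standard deviation with probability at least $3/32>1/11$. The sum over the remaining indices is nonnegative with probability at least $1/2$. If all these independent events occur, the total is at least $\frac{r}{640B}\sqrt{nG'/2}$.
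\end{proof}

In the next theorem, the \emph{cost} of a policy, in sessions or in readings, is its largest expected usage over all trajectories.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $P_0$ with the following property. Let $0<r\le1/8$, and let $T$ contain $P\ge P_0$ voxels at pairwise distances at least $2r$. Consider a policy for the test instance that is $\varepsilon$-accurate with probability at least $3/4$ on every trajectory, where $\varepsilon\le c_0r$.
\begin{enumerate}
\item[(i)] Let $B\le N$ be a positive integer with $\Lambda(1/B)\ge r$. If $\varepsilon\le c_0r\sqrt{(\log P)/B}$, then the policy costs at least $c_0B$ sessions and at least $c_0PB$ readings.
\item[(ii)] If $\sigma=0$ and the policy is deterministic, then (i) holds without the condition $\varepsilon\le c_0r\sqrt{(\log P)/B}$.
\item[(iii)] The policy costs at least $c_0P(1+\sigma^2r^{-2}\log P)$ readings, even if $\Lambda=0$.
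\end{enumerate}
\end{theorem}

\begin{proof}
Let $V$ be the set of $P$ separated voxels. The functions $u\mapsto(r-\gamma_{uv})_+$, $v\in V$, have disjoint supports. Any combination of them with coefficients in $[-1,1]$ satisfies the spatial bounds. The only case to check is that $u$ and $u'$ lie in the supports for distinct $v$ and $v'$. The difference is then at most $2r-\gamma_{uv}-\gamma_{u'v'}\le\gamma_{uu'}$.

We may assume that $\varepsilon\le1/20$. Since $\psi_{t,v}\le1$, an accurate course satisfies
\begin{equation}\label{eq:need}
\frac1N\sum_tx_{t,v}\ge0.7\qquad\text{and}\qquad|b_u-b_v|\le\varepsilon\qquad\text{for all }u,v\in T.
\end{equation}

\underline{Part (i):} Divide the fractions into $B$ consecutive blocks with sizes between $N/(2B)$ and $2N/B$. Let $e_t$ be the distance from $t$ to the nearest integer outside its block, and put $\tau_t=\frac12\min\{1,\Lambda(e_t/N)/r\}$. Draw independent uniform signs $\xi_{v,i}$. Set $\psi_{0,u}=7/8$ and, for $t$ in block $i$,
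\[
\psi_{t,u}=\frac78+\tau_t\sum_{v\in V}\xi_{v,i}(r-\gamma_{uv})_+.
\]
These images lie in $\Psi$. The temporal bound holds within a block by subadditivity. For days $s,t$ in different blocks it holds because $e_s,e_t\le|s-t|$, and day $0$ is treated in the same way. On at least nine tenths of the days of each block, $e_t\ge N/(40B)$. On these days $\Lambda(e_t/N)\ge\Lambda(1/B)/40$, so $\tau_t\ge1/80$.

Call $(v,i)$ \emph{seen} if the policy reads, during block $i$, a voxel at distance less than $r$ from $v$. A reading sees at most one pair, and a session sees at most $P$ pairs. Suppose that either claimed bound fails, with $c_0\le10^{-3}$. Then with probability at least $9/10$, at most $PB/100$ pairs are seen. In that event, at least $P/2$ voxels of $V$ are seen in at most $B/50$ blocks. Call these voxels \emph{poorly observed}.

Condition on the policy's random draws, the reading errors, and the seen pairs with their signs. This determines all plans, and the unseen signs remain independent and uniform. If the first condition of \eqref{eq:need} fails, the course is inaccurate. Otherwise, for each poorly observed $v$,
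\begin{equation}\label{eq:rad}
b_v=\text{constant}+\sum_{i:\,(v,i)\text{ unseen}}\xi_{v,i}y_{v,i},\qquad y_{v,i}=\frac rN\sum_{t\in\text{block }i}\tau_tx_{t,v}\le\frac rB.
\end{equation}
The blocks in which $v$ is seen contain at most $N/25$ days. The unseen coefficients therefore sum to at least $\frac r{80}(0.7-0.04-0.1)\ge r/160$.

Apply Lemma~\ref{lem:anti} with $G=\lfloor\frac12\log_{11}P\rfloor$. For small $c_0$, the deviation in that lemma exceeds $\varepsilon$. By symmetry, $b_v$ then falls outside any given interval of length $2\varepsilon$ with probability at least $\frac12P^{-1/2}$. The variables $b_v$, $v\in V$, are conditionally independent. Conditioning on one of them, the second condition of \eqref{eq:need} has probability at most $(1-\frac12P^{-1/2})^{P/2-1}$, which is at most $1/10$ for large $P_0$. The success probability, averaged over the random trajectory, is thus at most $1/5$. This is a contradiction.

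\underline{Part (ii):} Such a policy must succeed on every trajectory. If either bound fails, some run has two poorly observed voxels $v,v'$. In \eqref{eq:rad}, change the unseen signs of $v$ from all $-1$ to all $+1$. This moves $b_v$ by at least $r/80$ and leaves the plans and $b_{v'}$ unchanged. One of the two courses is inaccurate if $2\varepsilon<r/80$.

\underline{Part (iii):} Use the constant trajectory $\psi_u=\frac78+\sum_{v\in V}\xi_v(r-\gamma_{uv})_+$ with independent uniform signs. Let $n$ be the expected number of readings. Each reading involves at most one sign, so the signs are independent given the policy's observations and draws.

Fix $v_0\in V$. Given plans that satisfy the first condition of \eqref{eq:need}, flipping $\xi_v$ moves $b_v$ by at least $1.4r>2\varepsilon$. For each value of $\xi_{v_0}$, at most one vector of the other signs therefore gives an accurate course. If $\rho_v$ denotes the posterior log-odds of $\xi_v$, the conditional success probability is at most
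\begin{equation}\label{eq:post}
\prod_{v\ne v_0}\big(1+e^{-|\rho_v|}\big)^{-1}\le\exp\Big(-\frac12\sum_{v\ne v_0}e^{-|\rho_v|}\Big).
\end{equation}
If $n\le P/20$, then with probability at least $9/10$, at least $P/2$ signs are never read and have $\rho_v=0$. The success probability is then at most $1/5$. Hence $n>P/20$.

Now let $\sigma>0$. Let $K_v$ be the sum of $4(r-\gamma_{uv})_+^2/\sigma^2$ over all readings, where $u$ is the voxel read. Then $\rho_v$ equals $\xi_vK_v/2$ plus a martingale with second moment $\E K_v$. Thus
\[
\E|\rho_v|\le\tfrac12\E K_v+\sqrt{\E K_v}\le1+\E K_v,\qquad\text{and}\qquad\sum_v\E K_v\le4r^2n/\sigma^2.
\]
With probability at least $9/10$, the average of $|\rho_v|$ over $v\ne v_0$ is at most $K=10(1+8r^2n/(\sigma^2P))$. By Jensen's inequality, \eqref{eq:post} is then at most $\exp(-\frac12(P-1)e^{-K})$. Success with probability $3/4$ forces $K>\frac12\log P$. For large $P_0$, this gives $n\ge c\sigma^2r^{-2}P\log P$.
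\end{proof}

\section{Optimal Imaging Rates}\label{sec:rates}

Fix $T,\gamma,\Lambda,\sigma$ and $N$. The \emph{minimax cost} is the least cost at which every planning instance admits a policy that is $\varepsilon$-accurate with probability at least $3/4$ on every trajectory.

We say that the tumor has \emph{dimension} $p>0$ at accuracy $\varepsilon$ if
\[
M(r)\le Cr^{-p}\ \ (0<r\le1),\qquad M(r)\ge cr^{-p}\ \ (\varepsilon\le r\le1),\qquad|T|\le\varepsilon^{-C}.
\]
For example, $T=\{1,\dots,m\}^3$ with $m=\lceil1/\varepsilon\rceil$ and $\gamma_{uv}=\min\{1,\norm{u-v}_2/m\}$ has dimension $3$. In the next theorem, constants may depend on $p$, on $\theta$, and on the constants in this definition.

\begin{theorem}\label{thm:rates}
Let the tumor have dimension $p\ne2$, let $\Lambda(s)=\min\{1,s^\theta\}$ with $0<\theta\le1$, and let $\varepsilon$ be sufficiently small. If $\theta<1/2$, consider only instances with $\kappa=0$. Put
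\[
h=\log(1/\varepsilon),\qquad k_*=(h/\varepsilon^2)^{1/(1+2\theta)},\qquad\Delta_*=k_*^{-\theta}.
\]
\begin{enumerate}
\item[(i)] If $N\ge Ck_*$, the minimax number of sessions is $\Theta(k_*)$, and the minimax number of readings is
\[
\Theta\Big(h\,\varepsilon^{-p}\Big[1+\frac{\sigma^2}{\varepsilon^2}\Big]\Big)\ \text{ if }p>2,\qquad
\Theta\Big(h\,\varepsilon^{-p}\Big[\Big(\frac{\Delta_*}{\varepsilon}\Big)^{2-p}+\frac{\sigma^2}{\varepsilon^2}\Big]\Big)\ \text{ if }p<2.
\]
Algorithm~1 attains the orders for sessions and readings simultaneously.
\item[(ii)] If $p>2$, $\kappa=0$ and $N\ge Ch/\varepsilon^2$, the order of the number of readings is the same when no temporal bound is assumed.
\item[(iii)] If $\sigma=0$ and $N\ge C\varepsilon^{-1/\theta}$, the minimax costs of deterministic policies are $\Theta(\varepsilon^{-1/\theta})$ sessions and $\Theta(\varepsilon^{-p-1/\theta})$ readings.
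\item[(iv)] For an unchanging tumor, the minimax number of readings is $\Theta(\varepsilon^{-p}[1+h\sigma^2/\varepsilon^2])$.
\end{enumerate}
In particular, for $p>2$, change over time multiplies the required data by $\Theta(h)$ if $\sigma=0$, and by $\Theta(1)$ if $\sigma\ge\varepsilon$.
\end{theorem}

\begin{proof}
\underline{Upper bounds in (i) and (ii):} Apply Theorem~\ref{thm:upper} with $\zeta=1/4$, with $\varepsilon'=\varepsilon/C$ in place of $\varepsilon$, and with $\Delta=(\varepsilon'^2/H)^{\theta/(1+2\theta)}$. Then $H=\Theta(h)$, $\Delta=\Theta(\Delta_*)$ and $k=\lceil\Delta^{-1/\theta}\rceil=\Theta(k_*)$, so \eqref{eq:adm} holds. The ratio $\Delta/\varepsilon$ exceeds a positive power of $1/\varepsilon$, and $\Delta^2\le\varepsilon'$ if $\theta\ge1/2$. Summing geometric series gives
\[
A^2+M(\Delta)(\Delta^2+H\sigma^2)=O\big(\varepsilon^{2-p}+\Delta_*^{2-p}+\sigma^2\varepsilon^{-p}\big).
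\]
Substituting into \eqref{eq:cost} gives the upper bounds in (i). For (ii), take $\Delta=1$.

\underline{Lower bounds:} A maximal $2r$-separated set is a $2r$-net. We can therefore apply Theorem~\ref{thm:lower} with $P=M(2r)$.

First take $r=\Delta_*$ and $B=\lfloor ck_*\rfloor$. Here $\log P=\Theta(h)$ and $\Delta_*\sqrt{h/k_*}=\varepsilon$. For small $c$, Theorem~\ref{thm:lower}(i) applies and gives $\Omega(k_*)$ sessions and $\Omega(k_*\Delta_*^{-p})=\Omega(h\varepsilon^{-2}\Delta_*^{2-p})$ readings.

Next take $r=\varepsilon/c_0$, so that $P=\Theta(\varepsilon^{-p})$. With $B=\lfloor\log P\rfloor$, Theorem~\ref{thm:lower}(i) gives $\Omega(h\varepsilon^{-p})$ readings. Theorem~\ref{thm:lower}(iii) gives the lower bound in (iv), and hence the noise term in (i). This completes (i). Removing the temporal bound can only increase the cost, which completes (ii). With $B=\lfloor r^{-1/\theta}\rfloor$, Theorem~\ref{thm:lower}(ii) gives the lower bounds in (iii).

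\underline{Upper bounds in (iii) and (iv):} For (iii), use $O(\varepsilon^{-1/\theta})$ blocks over which the drift is at most $c\varepsilon$. Read a $c\varepsilon$-net on the day before each block, and deliver an optimal static plan for any image in $\Psi$ that agrees with the readings. By Lemma~\ref{lem:cert}, the course is $\varepsilon$-accurate for small $c$. For (iv), do this once, averaging $O(1+h\sigma^2/\varepsilon^2)$ readings per net voxel and requiring agreement within $c\varepsilon$.
\end{proof}

This proves the spatial rows of Table~\ref{tab}. In the box row, $M(r)=|T|$ for all $r<1$ and $\sigma=0$, so \eqref{eq:cost} is $O(k_*|T|)$. Theorem~\ref{thm:lower}(i) with $P=|T|$, $r=\Delta_*$ and $B=\lfloor ck_*\rfloor$ matches it. Randomization and the spatial bound are thus both needed for logarithmic data cost.

A spatial bound fitted to patient data need not follow a power law. The next corollary needs no such law.

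\begin{corollary}
Use the notation of Section~\ref{sec:policy} with $\zeta=1/4$ and $\kappa=0$. Suppose that $k\le N$, $\Delta/2\le\Lambda(1/k)\le\Delta\le1/4$ and $M(\Delta)\ge P_0$. Define
\[
\Phi=\varepsilon^{-2}\max_{0\le l\le L}M(r_l)(r_l^2+\sigma^2).
\]
The minimax number of readings is at most $CH^3\Phi$ at accuracy $C\varepsilon$, and at least $c\Phi$ at accuracy $c\varepsilon$.
\end{corollary}

\begin{proof}
The upper bound follows from \eqref{eq:cost}, since $L\le CH$. For each $l$, apply Theorem~\ref{thm:lower}(i) with $r=r_l/2$, $P=M(r_l)$ and $B=\lceil r_l^2/\varepsilon^2\rceil\le k$. Here $\Lambda(1/B)\ge\Delta/2\ge r$ and $r/\sqrt B\ge\varepsilon/5$. At accuracy $c\varepsilon$, this gives $cM(r_l)r_l^2/\varepsilon^2$ readings. Theorem~\ref{thm:lower}(iii) with $r=r_L/2$ gives $cM(r_L)\sigma^2/\varepsilon^2$ readings, which covers the noise term at every level.
\end{proof}

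\section{Conclusions and Future Work}

Given enough fractions, the guarantee of the static spatially robust model can be kept, to any accuracy, while radiosensitivity changes. This needs no solver beyond the static one and convex programming. For a solid tumor, a minimax-optimal protocol combines frequent coarse scans with rare fine ones, on random days. Its total data is within a logarithmic factor of what an unchanging tumor requires.

The constants in our bounds are not optimized, and the results do not establish a benefit at a clinical number of fractions. That question calls for numerical study. The lower bounds are worst-case statements, so particular beam geometries may need less imaging. At dimension exactly two, the bounds on readings leave a logarithmic gap. Two extensions of the model also remain open: a linear-quadratic response combined with systematic image error, and dose-volume constraints on the accumulated dose, which are not preserved when plans are averaged.

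\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Bakhvalov, N.\,S. (1959). On the approximate calculation of multiple integrals. \emph{Vestnik Moskov. Univ.}, 4:3--18.

Bernstein, A. and Shimkin, N. (2015). Response-based approachability with applications to generalized no-regret problems. \emph{J. Mach. Learn. Res.}, 16:709--747.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. \emph{Pacific J. Math.}, 6:1--8.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. (2005). Minimizing regret with label efficient prediction. \emph{IEEE Trans. Inform. Theory}, 51:2152--2162.

Chan, T.\,C.\,Y. and Mi\v{s}i\'c, V.\,V. (2013). Adaptive and robust radiation therapy optimization for lung cancer. \emph{European J. Oper. Res.}, 231:745--756.

Foster, D.\,P. and Hart, S. (2021). Forecast hedging and calibration. \emph{J. Polit. Econ.}, 129:3447--3490.

Goldberg, N., Langer, M., and Shtern, S. (2024). Robust radiotherapy planning with spatially based uncertainty sets. arXiv:2402.17040.

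Goldberg, N., Poss, M., and Shtern, S. (2025). Smooth uncertainty sets: Dependence of uncertain parameters via a simple polyhedral set. arXiv:2510.08843.

Heinrich, S. and Sindambiwe, E. (1999). Monte Carlo complexity of parametric integration. \emph{J. Complexity}, 15:317--341.

Jeyakumar, V., Li, G., Woolnough, D., and Wu, H. (2023). Affinely adjustable robust optimization for radiation therapy under evolving data uncertainty via semi-definite programming. \emph{Optimization}.

Mar, P.\,A. and Chan, T.\,C.\,Y. (2015). Adaptive and robust radiation therapy in the presence of drift. \emph{Phys. Med. Biol.}, 60:3599--3615.

Nohadani, O. and Roy, A. (2017). Robust optimization with time-dependent uncertainty in radiation therapy. \emph{IISE Trans. Healthc. Syst. Eng.}, 7:81--92.

Rhee, C.-H. and Glynn, P.\,W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.}, 63:1026--1043.

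Rohn, J. (2000). Computing the norm $\|A\|_{\infty,1}$ is NP-hard. \emph{Linear Multilinear Algebra}, 47:195--204.

Roy, A., Dabadghao, S.\,S., and Marandi, A. (2022). Value of intermediate imaging in adaptive robust radiotherapy planning to manage radioresistance. \emph{Ann. Oper. Res.}

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. In \emph{Proc. ICML}, 928--936.

\endgroup

\appendix
\section{Proof of Proposition~\ref{prop:hard}}\label{app}

\begin{proof}
Given a positive definite integer matrix $F$ of order $q$ and a rational $\tau>0$, it is coNP-hard to decide whether $\norm{Fy}_1\le\tau$ for all $y\in[-1,1]^q$ (Rohn, 2000).

Take $T=\{0,\dots,q\}$ and $\gamma_{uv}=1$ for $u\ne v$. Let $\rho=1/(1+\tau\max_{i,j}|(F^{-1})_{ij}|)$. Let $\Psi$ be the box of images whose coordinate $0$ equals $1/2$ and whose coordinate $v\ge1$ equals $1/(2+\rho y_v)$, where $y\in[-1,1]^q$. Introduce $2q$ beamlets with intensities $x_i^\pm$ and dose vectors
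\[
\tfrac14\big(2,\ 2\cdot\mathbf 1\pm\rho\tau F^{-1}\mathbf e_i\big)\in[0,1]^T,\qquad i=1,\dots,q.
\]
Let $X=\{x\ge0:\norm{x}_1\le1\}$.

For $\kappa=\delta=0$ and $\mu=1$, we have $Z(\psi)>0$ exactly when some $x\in X$ satisfies $d_v(x)=z/\psi_v$ for all $v$, with $z>0$. The equation at voxel $0$ says that $z=\norm{x}_1/4$. The others then say that $Fy=\tau(x^+-x^-)/\norm{x}_1$. Hence $Z(\psi)=1/4$ if $\norm{Fy}_1\le\tau$, and $Z(\psi)=0$ otherwise. It follows that $Z^*>0$ if and only if $\norm{Fy}_1\le\tau$ on the whole cube.
\end{proof}

\end{document}
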